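# A Canonical Low-rank Measure of Information via Spectral Packing

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank matrix-based entropies quantify information from the $k$ largest eigenvalues of a kernel matrix. They are used to form conditional entropies and mutual informations, on the understanding that the usual information inequalities survive truncation. We ask which functions of $k$ eigenvalues actually have this property. The low-rank Rényi entropy, which spreads the discarded mass uniformly, does not: its mutual information can tend to $-\infty$ with the sample size. We show that the inequalities force the opposite rule, which packs the spectrum into $k+1$ outcomes. On discrete data, the resulting entropy satisfies every linear inequality valid for Shannon entropy, including all non-Shannon inequalities. This follows from a general theorem that such inequalities remain valid when self-information is replaced by any concave nondecreasing function of itself. On arbitrary kernels, the packed entropy is monotone and subadditive, and at order one it is strongly subadditive up to one nat. For $k\ge2$, no function of $k$ eigenvalues that is exact at rank $k+1$ is strongly subadditive on all infinitely divisible kernels.

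## 1 Introduction

Matrix-based Rényi entropy (Sánchez Giraldo, Rao, and Príncipe 2015) reads the spectrum of a normalized kernel matrix as a probability distribution. Hadamard products then describe several variables jointly (Yu et al. 2020), and no density has to be estimated. To gain speed and robustness, Dong et al. (2023) keep the $k$ largest eigenvalues and replace the others by their average. Ospanov and Farnia (2025) use a different truncation to obtain a convergent diversity score.

Applications such as feature selection and the information bottleneck use differences of entropies. These differences can be read as information because of inequalities such as the nonnegativity of conditional mutual information. It is therefore natural to ask: **which functions of the $k$ largest eigenvalues obey the information inequalities?**

We answer this question without assuming a particular form for the function. Our contributions are as follows:

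- We show that the subadditivity asserted for low-rank Rényi entropy fails for every $k\ge2$ and every order, including order one.
- We prove that the basic inequalities force a measure to depend only on the *packed spectrum*, a distribution on $k+1$ outcomes. Agreement with the untruncated entropy at rank $k+1$ then determines the measure.
- We prove that this measure satisfies all linear information inequalities on discrete data. The same method gives all of them for Tsallis entropy of every order $\alpha>1$.
- For general kernels, we prove subadditivity. At order one, we show that the worst failure of strong subadditivity lies between two positive absolute constants for all $k\ge2$.

## 2 Related Work

### 2.1 Matrix-based Entropy and Its Truncations

Logarithms are natural. A *kernel matrix* is a real positive semidefinite $n\times n$ matrix $A$ with diagonal entries $1/n$. Its eigenvalues are $\lambda_1\ge\lambda_2\ge\cdots$, padded with zeros when needed. We apply functions of the spectrum to probability vectors as well.

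The joint matrix of $A$ and $B$ is $A\vee B=n\,A\circ B$, and $F(A,B)$ means $F(A\vee B)$. For a family $(A_v)_{v\in V}$, we write $A_I=\bigvee_{v\in I}A_v$, with $A_\emptyset=\frac1n\mathbf 1\mathbf 1^\top$.

A kernel matrix is *infinitely divisible* if its entries are nonnegative and all its positive entrywise powers are positive semidefinite. It is *discrete* if $A_{ij}=\frac1n1[x_i=x_j]$ for some labels $x_i$. Discrete matrices are infinitely divisible, and they are small-bandwidth limits of Gaussian kernel matrices. We identify them with partitions of $[n]$. Their nonzero eigenvalues are the class frequencies, and $\vee$ is common refinement.

The matrix-based Rényi entropy and its Tsallis form are
$$\mathbf S_\alpha(A)=\frac{\ln\sum_i\lambda_i^\alpha}{1-\alpha},\qquad \mathbf T_\alpha(A)=\frac{1-\sum_i\lambda_i^\alpha}{\alpha-1}.$$
Each is an increasing function of the other, and both equal $-\sum_i\lambda_i\ln\lambda_i$ at $\alpha=1$.

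The low-rank entropy $\mathbf S^k_\alpha$ of Dong et al. (2023) applies $\mathbf S_\alpha$ after replacing $\lambda_{k+1},\dots,\lambda_n$ by their average. The truncated Vendi score of Ospanov and Farnia (2025) instead shares the discarded mass equally among $\lambda_1,\dots,\lambda_k$.

The packed spectrum used below is the vector $R_{k+1}(\lambda)$ of Cicalese, Gargano, and Vaccaro (2018). They showed that it is the flattest distribution on $k+1$ outcomes that majorizes $\lambda$, and used it to bound the entropy of a function of one random variable. Our contribution is its characterization and its behavior for several variables.

### 2.2 Information Inequalities

A set function on a finite set $V$ is *almost entropic* if it is a limit of Shannon entropy functions $I\mapsto H(X_I)$ of finitely valued random variables. These functions form a closed convex cone (Zhang and Yeung 1997). Hence a set function is almost entropic exactly when it satisfies every linear inequality valid for Shannon entropy. For $|V|\ge4$ this is stronger than monotonicity and submodularity (Zhang and Yeung 1998), and infinitely many inequalities are needed (Matúš 2007b).

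Aczél, Forte, and Ng (1974) characterized the Shannon and Hartley entropies using additivity and subadditivity. Tsallis entropy of order $\alpha>1$ is known to be submodular for random variables (Furuichi 2006) and subadditive for density matrices (Audenaert 2007). Iyer (2026) gives entropic representations of several families of submodular functions, including concave functions of modular ones. We are not aware of an earlier result that transfers all information inequalities to Tsallis entropy of arbitrary order $\alpha>1$, or to an entropy of $k$ eigenvalues.

Our proofs use the permutation construction of Chan and Yeung (2002) and the convolution theorem of Matúš (2007a).

## 3 A Packed Definition of Low-rank Entropy

We first state what is required of a low-rank measure.

**Definition 1.** A *rank-$k$ measure* is a function of the form $F(A)=F_n(\lambda_1,\dots,\lambda_k)$, for $n>k$. Put
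$$\mathbf I_F(A;B\mid C)=F(A,C)+F(B,C)-F(A,B,C)-F(C).$$
The measure is *admissible* if $\mathbf I_F(A;B\mid C)\ge0$ for all discrete $A,B,C$. For a given order $\alpha$, it is *exact at rank $m$* if $F=\mathbf T_\alpha$ on kernel matrices of rank at most $m$.

Taking $A=B$ shows that an admissible measure is nondecreasing under refinement of partitions. Rank $k+1$ is the largest rank at which exactness is possible, since the trace supplies only one further eigenvalue.

We use $\mathbf T_\alpha$ with $\alpha\ge1$ because the alternatives fail before any truncation. The entropy $\mathbf S_\alpha$ is not subadditive for positive $\alpha\ne1$ (Aczél and Daróczy 1975). For $\alpha<1$, two independent fair bits violate subadditivity of $\mathbf T_\alpha$.

Averaging the tail causes an additional failure, which occurs at order one too.

**Proposition 1.** *Let $k\ge2$, and let $n>k^2$ be a multiple of $k^2$. There are discrete $A,B$ such that $\mathbf S^k_\alpha(A,B)>\mathbf S^k_\alpha(A)+\mathbf S^k_\alpha(B)$ for every $\alpha>0$. At order one,*
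$$\mathbf S^k_1(A)+\mathbf S^k_1(B)-\mathbf S^k_1(A,B)=-\Big(1-\frac1k\Big)\ln\frac{n-k}{k^2-k}.$$

**Remark 1.** This contradicts Proposition 1(g) of Dong et al. (2023), whose proof considers two extreme choices of one matrix. By continuity, the failure also occurs for Gaussian kernels.

**Definition 2.** Let $k\ge1$ and $\alpha\ge1$. Put
$$\tau_j(A)=1-\sum_{i\le j}\lambda_i,\qquad \theta(A)=\min_{0\le j\le k}\frac{\tau_j(A)}{k+1-j}.$$
The *packed spectrum* and the *packed entropy* of $A$ are
$$U_k(A)=\big(\max\{\lambda_1,\theta\},\dots,\max\{\lambda_k,\theta\},\theta\big),\qquad \mathbf P^k_\alpha(A)=\mathbf T_\alpha\big(U_k(A)\big).$$

For example, when $k=2$ the spectrum $(\frac12,\frac18,\frac18,\frac18,\frac18)$ is packed to $(\frac12,\frac14,\frac14)$. The packed entropy is a continuous rank-$k$ measure that does not involve $n$. We write $\mathbf P$ when $k$ and $\alpha$ are understood.

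**Proposition 2.** *Let $N_A(t)=\sum_i\min\{\lambda_i/t,1\}$.*

*(a) $U_k(A)$ is a probability vector, and*
$$\mathbf P^k_\alpha(A)=\alpha\int_0^1t^{\alpha-1}\min\{N_A(t),k+1\}\,dt-1.\tag{1}$$

*(b) $\mathbf P^k_\alpha$ is Schur concave and exact at rank $k+1$.*

*(c) $0\le\mathbf P^{k+1}_1-\mathbf P^k_1\le1/(k+1)$.*

*(d) Suppose $|\tau_j(A)-\tau_j(B)|\le\epsilon\le1$ for all $j\le k$. Then $|\mathbf P^k_\alpha(A)-\mathbf P^k_\alpha(B)|$ is at most $\epsilon\ln(ek/\epsilon)$ if $\alpha=1$, and at most $\alpha\epsilon/(\alpha-1)$ if $\alpha>1$.*

**Remark 2.** Evaluating $\mathbf P^k_\alpha$ takes $O(k)$ operations once the leading eigenvalues are known. By (d), approximate eigenvalues suffice, and their errors are not amplified by $n$ or by a small average tail eigenvalue.

Call $A$ *integral* if $n\lambda_1,\dots,n\lambda_k$ and $n\theta(A)$ are integers. Repeating every sample the same number of times preserves the nonzero eigenvalues. Every matrix with rational spectrum can therefore be made integral.

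**Theorem 1.** *Let $F$ be an admissible rank-$k$ measure, and let $A$ be integral.*

*(a) $F(A)=F(Q)$, where $Q$ is a discrete matrix of the same size with spectrum $U_k(A)$.*

*(b) If $F$ is exact at rank $k+1$, then $F(A)=\mathbf P^k_\alpha(A)$.*

*(c) If $k\ge3$ and $F$ is exact at rank $k$, then*
$$\mathbf P^k_\alpha(A)-\frac{2\ln2}{k+1}\le F(A)\le\mathbf P^k_\alpha(A).$$

*If $F$ is continuous and does not depend on $n$, then (b) and (c) hold for every kernel matrix.*

**Remark 3.** Part (a) assumes neither continuity nor exactness, and it gives a simple test. Let $n>k+1$ be a multiple of $k+1$. Compare the partition into singletons with the partition consisting of one class of size $n/(k+1)$ and singletons. Both have a uniform packed spectrum. For $k\ge2$ their truncated Vendi scores differ, so no strictly increasing function of that score is admissible.

### 3.1 Extending to Multivariate Inequalities

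Theorem 1 leaves one candidate. That candidate is admissible, and it satisfies much more.

**Theorem 2.** *Let $k\ge1$ and $\alpha\ge1$. For any finitely valued random variables $(X_v)_{v\in V}$, with $p_I$ the law of $X_I$, the function $I\mapsto\mathbf P^k_\alpha(p_I)$ is almost entropic. Consequently, every inequality $\sum_Ic_IH(X_I)\ge0$ valid for Shannon entropy implies*
$$\sum_Ic_I\,\mathbf P^k_\alpha(A_I)\ge0$$
*for all discrete kernel matrices $(A_v)_{v\in V}$.*

Each $p_I$ is packed separately, so the packed vectors need not be the marginals of any joint distribution. The main step in the proof is the following result, which does not involve truncation.

**Theorem 3.** *Let $(X_v)_{v\in V}$ be finitely valued, and let $\imath_I=-\ln p_I(X_I)$ be the self-information of $X_I$. Let $w_v\ge0$ and $w(I)=\sum_{v\in I}w_v$. For every concave nondecreasing $\phi:[0,\infty)\to\mathbb R$, the function*
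$$I\longmapsto\mathbb E\,\phi\big(\imath_I+w(I)\big)-\phi(0)$$
*is almost entropic.*

**Remark 4.** Take $w=0$ and $\phi(y)=(1-e^{-(\alpha-1)y})/(\alpha-1)$. Then Tsallis entropy of every order $\alpha>1$ satisfies all linear information inequalities. So does the clipped entropy $\mathbb E\min\{\imath_I,c\}$ for $c\ge0$. These statements concern averages: at a fixed outcome, $I\mapsto\imath_I$ need not even be subadditive.

## 4 Packed Entropy for General Kernels

For general kernels, the spectra of the matrices $A_I$ are not the marginals of a single distribution. Most of the basic inequalities nevertheless remain exact.

**Theorem 4.** *Let $A,B,C$ and $(A_v)_{v\in V}$ be arbitrary kernel matrices of the same size.*

*(a) For every $\alpha\ge1$,*
$$\max\{\mathbf P(A),\mathbf P(B)\}\le\mathbf P(A,B)\le\mathbf P(A)+\mathbf P(B).$$
*Moreover, $\mathbf I_{\mathbf P}(A;B\mid C)\ge0$ whenever $C$ is discrete.*

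*(b) For $\alpha=1$, there is a nondecreasing submodular function $h$ such that*
$$\mathbf P(A_I)-\tfrac12\le h(I)\le\mathbf P(A_I)\qquad\text{for all }I\subseteq V.$$
*In particular, $\mathbf I_{\mathbf P}(A;B\mid C)\ge-1$ for all $n$ and $k$.*

Thus conditional entropy and mutual information are always nonnegative, as is mutual information conditioned on class labels. When the conditioning variable has a general kernel, some loss is unavoidable.

**Theorem 5.** *Let $k\ge2$ and $\alpha\ge1$.*

*(a) There are discrete $A,B$ and an infinitely divisible $C$ with $\mathbf I_{\mathbf P}(A;B\mid C)<0$. For $\alpha=1$, the value can be made at most $-c_0$, where $c_0>0$ is an absolute constant.*

*(b) No rank-$k$ measure that is exact at rank $k+1$ satisfies $\mathbf I_F(A;B\mid C)\ge0$ on all infinitely divisible triples. For $\alpha=1$ and all sufficiently large $k$, the same holds with exactness at rank $k$.*

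## 5 A Worked Example

Take two independent variables, each uniform on ten labels, with every pair of labels occurring $n/100$ times. Their untruncated mutual information at order one is zero. For $10\le k\le99$, averaging the tail gives $-(1-\frac k{100})\ln\frac{n-k}{100-k}$, while packing gives $\ln\frac{100}{k+1}$. The table evaluates these formulas in nats.

| $k$ | Averaged, $n=10^3$ | Averaged, $n=10^6$ | Packed, any $n$ |
|---|---|---|---|
| 10 | −2.16 | −8.38 | 2.21 |
| 50 | −1.47 | −4.95 | 0.67 |
| 99 | −0.07 | −0.14 | 0 |

The packed value is nonnegative, does not depend on $n$, and becomes exact at $k=99$. For smaller $k$ it overestimates the dependence, because the joint entropy saturates at $\ln(k+1)$.

Every admissible measure saturates in this way. By Theorem 1(a), when $(k+1)^2$ divides $n$, it gives the same value to the uniform distributions on $k+1$ and on $(k+1)^2$ labels. The rank should therefore be chosen to suit the largest joint matrix in use.

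## 6 Conclusion

The information inequalities determine how a low-rank entropy must treat the discarded spectrum: it must pack that mass into $k+1$ outcomes. The packed entropy satisfies every linear information inequality on discrete data and is subadditive on all kernels. At order one, it violates strong subadditivity by at most a constant, and for $k\ge2$ some violation is necessary. We have not determined the best constant, nor whether Theorem 5 extends to $k=1$.

## 7 Proof of Main Results

Throughout this section, $r=k+1$.

### 7.1 Proof of Proposition 1

Let the sample contain each pair in $[k]^2$ equally often, and let $A,B$ be the partitions by the two coordinates. Then $\mathbf S^k_\alpha(A)=\mathbf S^k_\alpha(B)=\ln k$.

After averaging, the joint spectrum has $k$ entries equal to $k^{-2}$ and $n-k$ entries equal to $(1-1/k)/(n-k)$. The latter are positive and smaller than $k^{-2}$. Every Rényi entropy of finite positive order therefore exceeds $2\ln k$. At order one, the joint entropy is
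$$\frac1k\ln k^2+\Big(1-\frac1k\Big)\ln\frac{n-k}{1-1/k},$$
which gives the stated formula. ∎

### 7.2 Proof of Proposition 2

For (a), let $j$ attain the minimum defining $\theta$. We have $\tau_i\ge(r-i)\theta$ for $0\le i\le r$, with equality at $i=j$. Taking differences gives $\lambda_{j+1}\le\theta$, and also $\lambda_j\ge\theta$ if $j\ge1$. Hence
$$U_k(A)=(\lambda_1,\dots,\lambda_j,\underbrace{\theta,\dots,\theta}_{r-j}),\tag{2}$$
and this vector sums to one.

For $t\ge\theta$, both $N_A(t)$ and $N_{U_k(A)}(t)$ equal $\sum_{i\le j}\min\{\lambda_i/t,1\}+\tau_j/t$, which is at most $r$. For $0<t<\theta$, we have $N_{U_k(A)}(t)=r=N_A(\theta)\le N_A(t)$. Thus $N_{U_k(A)}=\min\{N_A,r\}$. Termwise integration gives
$$\mathbf T_\alpha(p)=\alpha\int_0^1t^{\alpha-1}N_p(t)\,dt-1$$
for every probability vector $p$. This proves (1).

For (b), $N_A(t)$ is a symmetric concave function of the spectrum, so (1) is Schur concave. If $A$ has rank at most $r$, then $N_A\le r$ and (1) equals $\mathbf T_\alpha(A)$.

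For (c), the two integrands differ by a number in $[0,1]$. They agree for $t\ge1/r$, because $N_A(t)\le1/t$.

For (d), note that $N_A(t)=\min_{i\ge0}(i+\tau_i/t)$. Only the indices $i\le k$ affect $\min\{N_A(t),r\}$, which lies in $[1,r]$ for $t\le1$. Its values for $A$ and $B$ thus differ by at most $\min\{k,\epsilon/t\}$. Integration gives both bounds. ∎

We also record a variational form of (1). Replace the minimum in (1) by $r$ on $(0,s)$ and by $N_A$ on $(s,1)$. This gives an upper bound, which is attained at $s=\theta\le1/r$, or in the limit $s\to0$ if $\theta=0$. Since $tN_A(t)=1-\sum_i(\lambda_i-t)_+$, we obtain
$$\mathbf P^k_\alpha(A)=\inf_{0<s\le1/r}\Big[b(s)-\sum_i\psi_{\alpha,s}(\lambda_i)\Big],\tag{3}$$
where
$$b(s)=rs^\alpha-1+\alpha\int_s^1t^{\alpha-2}dt,\qquad\psi_{\alpha,s}(x)=\alpha\int_s^\infty t^{\alpha-2}(x-t)_+\,dt.$$
The function $b$ is nonincreasing on $(0,1/r]$, since $b'(s)=\alpha s^{\alpha-2}(rs-1)$.

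Write $\psi_s=\psi_{1,s}$. Then $\psi_s(x)=x\ln(x/s)-x+s$ for $x\ge s$, and $\psi_s(x)=0$ otherwise. For $\alpha>1$ and $x\le1$, Fubini's theorem gives
$$\psi_{\alpha,s}(x)=\alpha(\alpha-1)\int_0^1u^{\alpha-2}\,\psi_{\max\{s,u\}}(x)\,du.\tag{4}$$

### 7.3 Proof of Theorem 1

For $E\subseteq[n]$, let $D_E$ be the partition into the singletons of $E$ and the complement of $E$. We call the passage from $R$ to $R\vee D_E$ *shattering* $E$.

Suppose that shattering $E$ leaves $F(Q)$ unchanged, and that $R$ refines $Q$. Then $\mathbf I_F(D_E;R\mid Q)\ge0$ gives $F(R\vee D_E)\le F(R)$. Monotonicity gives the reverse inequality, so
$$F(R\vee D_E)=F(R).\tag{5}$$

For (a), if $\theta=0$ then $U_k(A)$ is the spectrum of $A$, and there is nothing to prove. Otherwise $\lambda_k>0$. Take $j$ as in (2), and let $Q$ have classes $Q_1,\dots,Q_r$ with frequencies (2).

Define a refinement $R$ of $Q$ as follows. Keep $Q_1,\dots,Q_j$. For $j<i\le k$, keep one subset of $Q_i$ of size $n\lambda_i\le n\theta$ as a class. Make all remaining points singletons. The $k$ largest eigenvalues of $R$ are those of $A$, so $F(R)=F(A)$.

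Each $Q_i$ with $i>j$ is a smallest class among the $k+1$ classes of $Q$. Shattering this one class does not change the $k$ largest eigenvalues of $Q$. By (5), it does not change $F$ on any refinement of $Q$.

We may therefore shatter $Q_{j+1},\dots,Q_r$ in turn, starting from either $Q$ or $R$, without changing $F$. The two sequences end at the same partition. Hence $F(Q)=F(R)=F(A)$.

Part (b) follows because $Q$ has rank at most $r$.

For (c), we may assume that $Q$ has exactly $r\ge4$ classes. Form $Q'$ by merging its two smallest classes, $Q''$ by merging two other classes, and $Q'''$ by making both merges. These partitions have rank at most $k$, and $Q'\vee Q''=Q$. Since $\mathbf T_\alpha$ is a sum over classes, $\mathbf I_F(Q';Q''\mid Q''')\ge0$ gives
$$F(Q)\le\mathbf T_\alpha(Q')+\mathbf T_\alpha(Q'')-\mathbf T_\alpha(Q''')=\mathbf T_\alpha(Q).$$

Let the two smallest frequencies be $\mu q$ and $\mu(1-q)$, where $\mu\le2/r$. Monotonicity and $\mathbf T_\alpha\le\mathbf T_1$ give
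$$F(Q)\ge\mathbf T_\alpha(Q')=\mathbf T_\alpha(Q)-\mu^\alpha\,\mathbf T_\alpha(q,1-q)\ge\mathbf T_\alpha(Q)-\frac{2\ln2}{r}.$$

Finally, every rational probability vector is the spectrum of an integral discrete matrix, up to zeros. The last assertion follows by density. ∎

### 7.4 Proof of Theorem 3

Let $\mathcal E(V)$ consist of the set functions $f$ for which $f-f(\emptyset)$ is almost entropic. This is a closed convex cone containing the constants. We use two elementary facts.

- For each $K\subseteq V$, the function $I\mapsto1[I\cap K\ne\emptyset]$ lies in $\mathcal E(V)$. To see this, give the same fair bit to every member of $K$. In particular, $\mathcal E(V)$ contains all nonnegative modular functions.
- If $f\in\mathcal E(V)$ and $K_a\subseteq V$ for $a\in V'$, then $I\mapsto f(\bigcup_{a\in I}K_a)$ lies in $\mathcal E(V')$. This corresponds to grouping random variables.

**Lemma 1** (Matúš 2007a, Theorem 2; Matúš and Csirmaz 2016, Lemma 1). *Let $f$ be almost entropic and let $m$ be nonnegative and modular. Then*
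$$(f*m)(I)=\min_{J\subseteq I}\,[f(J)+m(I\setminus J)]$$
*is almost entropic. For any subset $W$ of the ground set, so is the function $I\mapsto f(I\cup W)-f(W)$ on the complement of $W$.*

**Lemma 2.** *Let $f\in\mathcal E(V\sqcup W)$, and let $(\beta_j)_{j\in W}$ be real numbers. Then*
$$g(I)=\min_{J\subseteq W}\Big[f(I\cup J)+\sum_{j\in J}\beta_j\Big]$$
*lies in $\mathcal E(V)$.*

*Proof.* We may assume $f(\emptyset)=0$. Absorbing the positive weights into $f$, we may also assume $\beta_j\le0$. Define a modular function by $m(j)=-\beta_j$ on $W$ and $m(v)=f(\{v\})$ on $V$.

By subadditivity of $f$, the minimum defining $(f*m)(I\cup W)$ is attained at a set containing $I$. Thus $(f*m)(I\cup W)=g(I)+m(W)$. Both parts of Lemma 1 now give the claim. ∎

*Proof of Theorem 3.* Only finitely many values of $\phi$ are used. On these arguments, $\phi$ agrees with its piecewise linear interpolant, which is a constant plus a nonnegative combination of functions $\min\{\,\cdot\,,c\}$. It suffices to treat one such function.

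The quantity $\mathbb E\min\{\imath_I+w(I),c\}$ is continuous in the joint law, so we may assume that all probabilities are rational. For arbitrarily large $n$, the $X_v$ can then be realized as functions on the uniform space $[n]$. Let $\Pi_I$ be the partition of $[n]$ induced by $X_I$.

Let $\pi$ be a uniformly random permutation of $[n]$. Define random variables indexed by $V\sqcup[n]$:
$$Z_v=X_v\circ\pi\quad(v\in V),\qquad Z_j=\pi^{-1}(j)\quad(j\in[n]).$$
Two permutations $\pi,\pi'$ give the same $Z_{I\cup J}$ exactly when $\pi'\pi^{-1}$ preserves each class of $\Pi_I$ and fixes $J$ pointwise. Therefore
$$H(Z_{I\cup J})=\ln n!-\sum_{E\in\Pi_I}\ln\big(|E\setminus J|!\big).$$
The cone $\mathcal E(V\sqcup[n])$ also contains
$$\sum_{v\in V}\sum_{j\in[n]}w_v\,1[v\in I\text{ or }j\in J]=|J|\,w(V)+(n-|J|)\,w(I).$$

Add these two functions and apply Lemma 2 with $\beta_j=1+c-\ln n-w(V)$. After adding a constant, we find that $\mathcal E(V)$ contains
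$$\begin{aligned}g_n(I)&=\min_{J\subseteq[n]}\Big[(n-|J|)\big(w(I)+\ln n-1-c\big)-\sum_{E\in\Pi_I}\ln\big(|E\setminus J|!\big)\Big]\\&=\sum_{E\in\Pi_I}\ \min_{0\le\ell\le|E|}\Big[\ell\big(w(I)+\ln n-1-c\big)-\ln\ell!\Big].\end{aligned}$$

The sequence $\ln\ell!$ is convex, so each minimum is attained at $\ell=0$ or $\ell=|E|$. Write $|E|=np_E$. Stirling's formula gives $\ln(|E|!)=np_E(\ln n+\ln p_E-1)+O(\ln n)$. Hence
$$\frac{g_n(I)}n\longrightarrow\sum_Ep_E\min\{0,\;w(I)-\ln p_E-c\}=\mathbb E\min\{\imath_I+w(I),c\}-c.$$
Since $\mathcal E(V)$ is a closed cone, the limit belongs to it. ∎

### 7.5 Proof of Theorem 2

We treat the threshold $s$ in (3) as a further set of variables, and then remove these variables by Lemma 2.

Define $\phi(y)=y+1-e^y$ for $y\le0$ and $\phi(y)=0$ for $y\ge0$. This function is concave and nondecreasing, and
$$-\sum_x\psi_s\big(p_I(x)\big)=\mathbb E\,\phi(\imath_I+\ln s).\tag{6}$$

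Fix a grid $0<s_0<\dots<s_m\le1/r$. Let $W=\{1,\dots,m\}$, taken disjoint from $V$. For $J\subseteq W$, put $s(J)=s_{\max J}$, with $\max\emptyset=0$.

For $u\in[0,1]$, let $t_j=\max\{s_j,u\}$. Apply Theorem 3 on $V\sqcup W$ to the function $y\mapsto\phi(y+\ln t_0)$. Use constant random variables on $W$, zero weights on $V$, and weights $w_j=\ln(t_j/t_{j-1})\ge0$ on $W$. Then replace each $j\in W$ by the group $\{1,\dots,j\}$. The weights telescope, so (6) shows that
$$f_u(I\cup J)=-\sum_x\psi_{\max\{s(J),u\}}\big(p_I(x)\big)$$
belongs to $\mathcal E(V\sqcup W)$.

It follows that this cone contains
$$f(I\cup J)=-\sum_x\psi_{\alpha,s(J)}\big(p_I(x)\big).$$
Indeed, $f=f_0$ if $\alpha=1$. If $\alpha>1$, then (4) expresses $f$ as an integral of the $f_u$ against a finite positive measure.

Apply Lemma 2 to $f$ with $\beta_j=b(s_j)-b(s_{j-1})\le0$. Since $f$ depends on $J$ only through $\max J$, the minimum is attained at an initial segment of $W$. Adding the constant $b(s_0)$, we conclude that
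$$I\longmapsto\min_{0\le j\le m}\Big[b(s_j)-\sum_x\psi_{\alpha,s_j}\big(p_I(x)\big)\Big]$$
lies in $\mathcal E(V)$.

Choose the grid to contain every positive value $\theta(p_I)$, and let $s_0\to0$. By (3) and its equality case, the limit is $I\mapsto\mathbf P^k_\alpha(p_I)$. This function vanishes at $\emptyset$, so it is almost entropic. ∎

### 7.6 Proof of Theorem 4

We use three known results.

1. The diagonal of a symmetric matrix is majorized by its spectrum (Schur's theorem).
2. If $K$ is positive semidefinite with unit diagonal and $A$ is symmetric, then the spectrum of $K\circ A$ is majorized by that of $A$ (Bapat and Sunder 1985). Thus $\lambda(A\vee B)\prec\lambda(A)$.
3. The von Neumann entropies of the marginals of a multipartite density matrix form a submodular set function (Lieb and Ruskai 1973).

Write $nA_v$ as the Gram matrix of unit vectors $a^v_1,\dots,a^v_n$. The marginal on $I$ of the density matrix $\frac1n\sum_i\bigotimes_va^v_i(a^v_i)^\top$ has the same nonzero spectrum as $A_I$. By the third result, $I\mapsto\mathbf S_1(A_I)$ is submodular.

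**Part (a).** The lower bound follows from the second result and Schur concavity.

Let $C$ be discrete with classes $E_z$. Write $nA$ and $nB$ as Gram matrices of unit vectors $a_i$ and $b_i$, and put
$$\rho_z=\frac1n\sum_{i\in E_z}a_ia_i^\top\otimes b_ib_i^\top.$$
The nonzero spectrum of $\rho_z$ is that of block $z$ of $A\vee B\vee C$. Its two partial traces correspond in the same way to $A\vee C$ and $B\vee C$.

Let $(e^z_x)$ and $(f^z_y)$ be orthonormal eigenbases of these partial traces, and define
$$p(x,y,z)=\langle e^z_x\otimes f^z_y,\ \rho_z(e^z_x\otimes f^z_y)\rangle.$$
This is a probability distribution. Up to zeros, its marginals $p_{XZ}$, $p_{YZ}$ and $p_Z$ are the spectra of $A\vee C$, $B\vee C$ and $C$. Schur's theorem gives $p\prec\lambda(A\vee B\vee C)$. By Schur concavity and Theorem 2,
$$\mathbf P(A,B,C)+\mathbf P(C)\le\mathbf P(p)+\mathbf P(p_Z)\le\mathbf P(p_{XZ})+\mathbf P(p_{YZ}).$$
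Thus $\mathbf I_{\mathbf P}(A;B\mid C)\ge0$. Taking $C=A_\emptyset$ gives subadditivity.

**Part (b).** We replace $\psi_s$ by the smooth function
$$\chi_s(x)=(x+s)\ln(1+x/s)-x,$$
which also underlies the hypoentropy of Ferreri (1980). We claim that
$$0\le\chi_s(x)-\psi_s(x)\le x/2\qquad(x\ge0).\tag{7}$$

By homogeneity, take $s=1$. The difference $d$ vanishes at zero and has derivative $\ln(1+x)-(\ln x)_+\ge0$. For $x\le1$ this also gives $d(x)\le x^2/2\le x/2$. For $x\ge1$,
$$d(x)-x/2=x\ln(1+1/x)+\ln(1+x)-1-x/2.$$
This expression is concave, with maximum where $\ln(1+1/x)=1/2$. Its value there is $\ln(1+x)-1$, which is negative because $1+x=(1-e^{-1/2})^{-1}<e$. This proves (7).

Now put
$$G(I,s)=b(s)-\sum_{i=1}^n\chi_s\big(\lambda_i(A_I)\big),\qquad h(I)=\inf_{0<s\le1/r}G(I,s).$$
By (3) and (7), $h$ satisfies the stated bounds. It is nondecreasing by majorization and the convexity of $\chi_s$.

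The matrix $W_s=(\frac1n\mathbf 1\mathbf 1^\top+s\,\mathrm{Id})/(1+ns)$ is a kernel matrix, and
$$A_I\vee W_s=\frac{A_I+s\,\mathrm{Id}}{1+ns}.$$
Hence $G(I,s)$ equals $(1+ns)\,\mathbf S_1(A_I,W_s)$ plus a term independent of $I$. So $G(\cdot,s)$ is submodular for each $s$.

To minimize over $s$, we follow the argument of Topkis (1978). If $s\le s'$, then $\chi_s-\chi_{s'}$ is convex, because $\chi_s''(x)=1/(x+s)$. Majorization and then submodularity give
$$G(I,s)-G(I\cap J,s)\ge G(I,s')-G(I\cap J,s')\ge G(I\cup J,s')-G(J,s').$$
Thus $G(I,s)+G(J,s')\ge h(I\cap J)+h(I\cup J)$. The same bound holds for $s>s'$ after exchanging $I$ and $J$. Taking infima shows that $h$ is submodular.

Applying this to the family $A,B,C$ gives $\mathbf I_{\mathbf P}(A;B\mid C)\ge-1$. ∎

### 7.7 Proof of Theorem 5

**The example.** Let $\eta>0$ be small and rational, and let $n$ be large and sufficiently divisible. Choose disjoint sets $E_1,E_2\subset[n]$, each of size $n(1+12\eta)/r$. This is possible because $r\ge3$.

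Let $nC$ have entries $1$ on the diagonal and within each $E_i$, entries $c\in(0,1)$ between $E_1$ and $E_2$, and zeros elsewhere. This matrix is positive semidefinite, and its entrywise powers have the same form. So $C$ is infinitely divisible.

Choose $E_i'\subset E_i$ of size $18n\eta/r$, and put $A=D_{E_1'}$ and $B=D_{E_2'}$. Consider the four matrices $C$, $A\vee C$, $B\vee C$ and $A\vee B\vee C$. Apart from eigenvalues $0$ and $1/n$, each has the two eigenvalues of
$$M=\begin{pmatrix}q_1&c\sqrt{q_1q_2}\\c\sqrt{q_1q_2}&q_2\end{pmatrix},\qquad q_i=\frac{1+d_i\eta}{r},$$
where $d_i=-6$ if $E_i'$ has been shattered and $d_i=12$ otherwise.

We can choose $c$ with $|c-40\eta|\le\eta^2$ so that all these eigenvalues are rational. If $q_1=q_2$, they are $q_1(1\pm c)$. In the two mixed cases they are $(q_1+q_2)/2\pm y$, where
$$y^2=(9\eta/r)^2+q_1q_2c^2.$$
This nondegenerate conic has a rational point with $c=0$, so its rational points $(c,y)$ are dense.

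As $\eta\to0$,
$$rM=\mathrm{Id}+\eta\begin{pmatrix}d_1&40\\40&d_2\end{pmatrix}+O(\eta^2).$$
The two leading eigenvalues are therefore $(1+\eta\mu_\pm)/r+O(\eta^2)$, with the following values.

| Matrix | $\mu_+$ | $\mu_-$ |
|---|---|---|
| $C$ | 52 | −28 |
| $A\vee C$ and $B\vee C$ | 44 | −38 |
| $A\vee B\vee C$ | 34 | −46 |

In every row, $\mu_-<-\mu_+/2\le-\mu_+/k$. For small $\eta$ this gives $\lambda_2<(1-\lambda_1)/k<\lambda_1$. Hence $\theta=(1-\lambda_1)/k$, and the packed spectrum is $(\lambda_1,\theta,\dots,\theta)$.

Expanding $\mathbf T_\alpha$ about the uniform vector on $r$ outcomes gives
$$\mathbf P=\mathbf T_\alpha\big(\tfrac1r,\dots,\tfrac1r\big)-\kappa\eta^2\mu_+^2+O(\eta^3),\qquad\kappa=\frac{\alpha r^{1-\alpha}}{2k}>0.$$
Consequently,
$$\mathbf I_{\mathbf P}(A;B\mid C)=-\kappa\eta^2\big(2\cdot44^2-52^2-34^2\big)+O(\eta^3)=-12\kappa\eta^2+O(\eta^3),$$
which is negative for small $\eta$.

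**A bound independent of $k$.** Let $\alpha=1$, and fix the example for $k=2$, with value $-\delta<0$. Replace each matrix $K$ in it by $K\otimes\frac1m\mathrm{Id}_m$. This operation commutes with $\vee$. It preserves discreteness, infinite divisibility and rationality of the spectrum.

The function $N_K(t)$ becomes $mN_K(mt)$. Since $N_K(t)=1/t$ for $t\ge1$, formula (1) gives
$$\mathbf P^{3m-1}_1\big(K\otimes\tfrac1m\mathrm{Id}_m\big)=\mathbf P^2_1(K)+\ln m.$$
The conditional mutual information at rank $3m-1$ is thus still $-\delta$.

For general $k$, take $m=\lfloor(k+1)/3\rfloor$. Proposition 2(c) gives $0\le\mathbf P^k_1-\mathbf P^{3m-1}_1\le2/(3m)$. The value at rank $k$ is therefore at most $-\delta+4/(3m)$, which is at most $-\delta/2$ for large $k$. The first construction covers the finitely many remaining $k\ge2$. This proves (a).

**Part (b).** A measure satisfying the inequality on all infinitely divisible triples is admissible. Repeat the samples in the examples above until all four matrices are integral.

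If $F$ is exact at rank $k+1$, Theorem 1(b) gives $\mathbf I_F=\mathbf I_{\mathbf P}<0$ on this triple. If $\alpha=1$ and $F$ is exact at rank $k\ge3$, Theorem 1(c) gives
$$\mathbf I_F\le-c_0+\frac{4\ln2}{k+1},$$
which is negative for large $k$. Both conclusions contradict the assumed inequality. ∎

## References

Aczél, J.; and Daróczy, Z. 1975. *On Measures of Information and Their Characterizations*. Academic Press.

Aczél, J.; Forte, B.; and Ng, C. T. 1974. Why the Shannon and Hartley entropies are 'natural'. *Advances in Applied Probability*, 6.

Audenaert, K. M. R. 2007. Subadditivity of $q$-entropies for $q>1$. *Journal of Mathematical Physics*, 48.

Bapat, R. B.; and Sunder, V. S. 1985. On majorization and Schur products. *Linear Algebra and its Applications*, 72.

Chan, T. H.; and Yeung, R. W. 2002. On a relation between information inequalities and group theory. *IEEE Transactions on Information Theory*, 48.

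Cicalese, F.; Gargano, L.; and Vaccaro, U. 2018. Bounds on the entropy of a function of a random variable and their applications. *IEEE Transactions on Information Theory*, 64. arXiv:1712.07906.

Dong, Y.; Gong, T.; Yu, S.; Chen, H.; and Li, C. 2023. Robust and fast measure of information via low-rank representation. In *AAAI*. arXiv:2211.16784.

Ferreri, C. 1980. Hypoentropy and related heterogeneity, divergency and information measures. *Statistica*, 40.

Furuichi, S. 2006. Information theoretical properties of Tsallis entropies. *Journal of Mathematical Physics*, 47.

Iyer, R. 2026. Explicit entropic constructions for coverage, facility location, and graph cuts. arXiv:2601.12724.

Lieb, E. H.; and Ruskai, M. B. 1973. Proof of the strong subadditivity of quantum-mechanical entropy. *Journal of Mathematical Physics*, 14.

Matúš, F. 2007a. Two constructions on limits of entropy functions. *IEEE Transactions on Information Theory*, 53.

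Matúš, F. 2007b. Infinitely many information inequalities. In *IEEE International Symposium on Information Theory*.

Matúš, F.; and Csirmaz, L. 2016. Entropy region and convolution. *IEEE Transactions on Information Theory*, 62. arXiv:1310.5957.

Ospanov, A.; and Farnia, F. 2025. Do Vendi scores converge with finite samples? Truncated Vendi score for finite-sample convergence guarantees. In *UAI*. arXiv:2410.21719.

Sánchez Giraldo, L. G.; Rao, M.; and Príncipe, J. C. 2015. Measures of entropy from data using infinitely divisible kernels. *IEEE Transactions on Information Theory*, 61.

Topkis, D. M. 1978. Minimizing a submodular function on a lattice. *Operations Research*, 26.

Yu, S.; Sánchez Giraldo, L. G.; Jenssen, R.; and Príncipe, J. C. 2020. Multivariate extension of matrix-based Rényi's $\alpha$-order entropy functional. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 42.

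Zhang, Z.; and Yeung, R. W. 1997. A non-Shannon-type conditional inequality of information quantities. *IEEE Transactions on Information Theory*, 43.

Zhang, Z.; and Yeung, R. W. 1998. On characterization of entropy function via information inequalities. *IEEE Transactions on Information Theory*, 44.
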